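# A Sum-of-Squares Gordon Theorem and Outlier-Robust PCA under Semidefinite Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $K\subset\mathbb R^p$ be the linear image of a bounded spectrahedron of size $m$, and let $w$ be its Gaussian width. About $w^2$ Gaussian samples make the sample variance accurate in every unit direction of $K$, but this classical fact comes with no efficient certificate. We prove that for every $\eta>0$, a level of the sum-of-squares hierarchy depending only on $\eta$ certifies expected error $O(N^\eta(w/n^{1/4}+w^2/\sqrt n))$ from $n$ samples, where $N=\max\{m,n,p\}$. Thus a semidefinite relaxation for linear optimization over $K$ always yields one for PCA, at nearly quadratic cost in samples.

As a consequence, PCA under any such constraint tolerates a small constant fraction of adaptively chosen outliers. For Gaussian data with unknown covariance, a small constant error per component, relative to the top eigenvalue, needs $O(N^\eta w^4)$ samples and at most $n+1$ semidefinite programs of polynomial size. The guarantee extends to sub-Gaussian factor models with independent blocks of latent variables.

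## 1. Introduction

Principal component analysis (PCA) in high dimensions faces two obstacles. It needs about as many samples as there are coordinates unless the components have some structure, and a few corrupted samples can change its output arbitrarily. Building on Xu et al. (2013), Yang & Xu (2015) proposed to treat both at once by placing a structured "PCA-like" solver inside a reweighting loop. Their framework takes the solver as given. It leaves open which structures have an efficient solver suitable for such a loop, and how many samples that solver needs.

The statistical side of the first obstacle is well understood. For a set $K$ of Gaussian width $w$, the sample variance is uniformly accurate over the unit vectors of $K$ once $n\gg w^2$ (Gordon, 1988; Liaw et al., 2017). Cai et al. (2021) give minimax rates for structured PCA, and Ozminkowski et al. (2026) give statistical guarantees for constrained covariance estimation under corruption. The computational side has been studied one family of constraints at a time, such as sparse vectors (d'Aspremont et al., 2007; Vu et al., 2013) and tree- or path-sparse vectors (Wang et al., 2023). Convexity of $K$ does not settle the matter, because PCA *maximizes* a convex function. Even certifying a bound on the maximum can be hard (Bandeira et al., 2020).

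For the second obstacle, efficient algorithms are known for unstructured PCA with $n\gtrsim p$ (Jambulapati et al., 2020; 2024; Kong et al., 2020). They are also known for $s$-sparse PCA with $n\gtrsim s^2\log p$ (Balakrishnan et al., 2017; Diakonikolas et al., 2019; see Iakovidis & Pensia, 2026, for faster methods). These algorithms rest on a tractable certificate that clean data have no spurious direction of high variance. The sparse certificates use entrywise bounds on the covariance matrix, which have no evident analogue for a general constraint.

This paper supplies a certificate for every constraint with a bounded semidefinite description. The relaxation is the standard sum-of-squares hierarchy applied to that description. On Gaussian data a constant level is accurate once $n\gg N^\eta w^4$, and a reweighting loop then removes a small constant fraction of adaptive outliers. To our knowledge, the literature contains no such certificate for general semidefinite constraints.

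The analysis has three steps. We first majorize linear optimization over a spectrahedron by a polynomial of constant degree. This adapts an idea from semidefinite lower bounds (Lee et al., 2015, and especially arXiv:2612.35578). We then factor the polynomial into matrix pencils whose row and column norms have product at most one. The main step is a self-improving inequality for such pencils. Squaring a pencil produces a new set of small width, and applying the first two steps to that set halves the exponent of the loss.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letters $g$ and $G$ denote standard Gaussian vectors and matrices. The Fantope is $\mathcal F(k)=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$.

## 2. Algorithms

### 2.1. Problem Setup

The constraint is a known set
$$K=\{v(L):\ L\in\mathbb R^{m\times m},\ L\succeq0,\ \operatorname{tr}L=1,\ \langle E_j,L\rangle=0\text{ for }j\le m^2\}\subset\mathbb R^p,$$
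where $v(\cdot)$ is linear. Every linear image of a bounded spectrahedron has this form after rescaling and adding a slack entry. We assume that $K$ meets the unit ball, and define its width by
$$w^2=\mathbb E\sup_{v\in K}\langle g,v\rangle^2 .$$

The authentic samples are $z_i=Bx_i$ for $i\le n$, with $B\in\mathbb R^{p\times p'}$ unknown. The $x_i$ are independent copies of a centered vector $x$ with identity covariance. We make two assumptions:

1. $x$ is $\sigma$-sub-Gaussian, that is, $\mathbb Ee^{\langle u,x\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.
2. The coordinates of $x$ split into independent blocks of size at most $d$.

Every centered Gaussian distribution is covered with $d=1$. A spiked model with $d$ sub-Gaussian factors and independent Gaussian noise is covered with $B=[A,\ I]$. Let $\Sigma=BB^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

An adversary inspects all samples and replaces at most $b=\rho n$ of them, where $b<n/2$ is a known integer. We observe the result $y_1,\dots,y_n$. Throughout, $N\ge2$ is an upper bound on $m,n,p,p'$, and "with high probability" means with probability at least $1-N^{-10}$.

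### 2.2. A PCA-like Algorithm for Every Semidefinite Constraint

Introduce a matrix of variables $\Xi\in\mathbb R^{m\times m}$, put $v=v(\Xi\Xi^\top)$, and impose
$$\|\Xi\|_F^2=1,\qquad\langle E_j,\Xi\Xi^\top\rangle=0,\qquad\|v\|^2\le1.\tag{1}$$
An equation counts as two inequalities.

**Definition 1.** For a system of polynomial inequalities $f_j\ge0$ and an even integer $\ell$, a *pseudo-expectation of degree $\ell$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}[h^2f]\ge0$. Here $f$ ranges over products of the $f_j$, including the empty product, and $\deg(h^2f)\le\ell$.

Let $\mathcal X_\ell$ be the set of matrices $\tilde{\mathbb E}[vv^\top]$ given by pseudo-expectations of degree $\ell$ for (1). Its members are positive semidefinite with trace at most one. It contains $vv^\top$ for every $v\in K$ with $\|v\|\le1$. To extract $k$ components from a covariance estimate $\hat\Sigma$, we solve
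$$\max_{X\in\mathcal C}\ \langle\hat\Sigma,X\rangle,\qquad\mathcal C=k\mathcal X_\ell\cap\mathcal F(k).\tag{2}$$
This is an instance of the PCA-like formulation of Yang & Xu (2015). Examples of $K$ include the following.

1. **Sparse or non-negative sparse components.** Take $\sqrt s$ times the $\ell_1$ ball, with $w^2=O(s\log p)$.
2. **Superpositions of low-rank pieces.** Take all $\sum_{j\le J}W_j\operatorname{vec}(M_j)$, where the $W_j$ are fixed contractions and the $r\times r$ matrices $M_j$ have total nuclear norm at most $\sqrt s$. Then $w^2=O(s(r+\log J))$.
3. **Derived constraints.** The class is closed under sums, intersections and linear maps. It contains every constant-degree sum-of-squares relaxation of a polynomial system with a ball constraint.

### 2.3. The Outlier-Robust Algorithm

For $X\in\mathcal C$, define scores $\tau_i=y_i^\top Xy_i$. Let $V(X)$ be $1/n$ times the sum of the $n-b$ smallest scores. Algorithm 1 is the loop of Yang & Xu (2015), except that only the largest scores are down-weighted, as in Jambulapati et al. (2020).

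> **Algorithm 1.**
>
> **Input:** $y_1,\dots,y_n$, the description of $K$, and $k,b,\ell$.
>
> Set all $\alpha_i=1$. Repeat at most $n+1$ times:
>
> 1. Let $\hat X$ solve (2) for $\hat\Sigma=\frac1n\sum_i\alpha_iy_iy_i^\top$.
> 2. Compute the scores of $\hat X$, and let $S$ index the $b$ largest.
> 3. If $\sum_{i\in S}\alpha_i\tau_i=0$, leave the loop.
> 4. Put $\tau_*=\max\{\tau_i:i\in S,\ \alpha_i>0\}$. For $i\in S$, multiply $\alpha_i$ by $1-\tau_i/\tau_*$.
>
> **Output:** the iterate $X^*$ with the largest $V$, and the projection $\hat\Pi$ onto its top $k$ eigenvectors.

## 3. Theoretical Guarantees

All proofs are in the appendix.

### 3.1. Certified Bound on the Sample Variance

Our main theorem shows that the relaxation cannot overfit clean data.

**Theorem 1.** *For every $\eta>0$ there are $\ell$ and $C$, depending only on $\eta$, such that for every $K$ as in Section 2.1,*
$$\mathbb E\sup_{X\in\mathcal X_\ell}\Big|\Big\langle\frac1n\sum_{i=1}^ng_ig_i^\top-I,\ X\Big\rangle\Big|\le CN^\eta\Big(\frac{w}{n^{1/4}}+\frac{w^2}{\sqrt n}\Big).$$

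**Remark.** For every realization, the supremum is computed by two semidefinite programs. It bounds $|\,\|Gv\|^2/n-\|v\|^2|$ for all $v\in K$ in the unit ball. The theorem therefore certifies the restricted isometry property over $K$.

The bound extends beyond Gaussian data. Put $\Delta=N^\eta w/n^{1/4}$.

**Theorem 2.** *Assume the model of Section 2.1 and $w\ge1$. For every $\eta>0$ there are $\ell=\ell(\eta)$ and $C=C(\eta,\sigma)$ such that, with high probability, every $X\in\mathcal X_\ell$ satisfies the following.*

*(a) If $\Delta\le1$ and $d\le n$, then*
$$\Big|\frac1n\sum_iz_i^\top Xz_i-\langle\Sigma,X\rangle\Big|\le C\lambda_1\big(\Delta+\sqrt{d/n}\big).$$

*(b) For every nonempty $S\subset[n]$,*
$$\sum_{i\in S}z_i^\top Xz_i\le C\lambda_1\Big(|S|\log\frac{en}{|S|}+N^\eta w^4\Big).$$

*Part (b) does not need the independence of the blocks.*

### 3.2. Expressed Variance and Subspace Distance**Theorem 3.** *Assume the model of Section 2.1, with $\Delta\le1$ and $d\le n$, and suppose that $K$ contains $k$ orthonormal vectors. Run Algorithm 1 with $\ell=\ell(\eta)$, and put*
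$$\delta=C(\eta,\sigma)\Big(\rho\log\frac e\rho+\sqrt{\frac dn}+\frac{N^\eta w}{n^{1/4}}\Big).$$
*With high probability, for every adversary and all orthonormal $v_1,\dots,v_k\in K$,*
$$\langle\Sigma,X^*\rangle\ge\sum_{j\le k}v_j^\top\Sigma v_j-k\delta\lambda_1 .$$

No eigengap is needed for this bound. With a gap, it controls the subspace distance.

**Corollary 1.** *Suppose in addition that $\lambda_k>\lambda_{k+1}$ and that the top $k$-dimensional eigenspace of $\Sigma$ has an orthonormal basis in $K$. If $\Pi$ is the projection onto that eigenspace, then with high probability*
$$\|\hat\Pi-\Pi\|_F^2\le\frac{8k\delta\lambda_1}{\lambda_k-\lambda_{k+1}}.$$

**Remark.** The exponent in $n\approx w^4$ cannot be lowered in general if the planted clique hypothesis holds. Under that hypothesis, efficient sparse PCA in high dimension needs $s^{2-o(1)}$ samples even without outliers (Berthet & Rigollet, 2013; Gao et al., 2017).

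**Remark.** The generality has a price. We lose a factor $N^\eta$, and the sampling error decays as $n^{-1/4}$ rather than $n^{-1/2}$. For unconstrained PCA and ordinary sparse PCA, the specialized bounds remain sharper. Theorem 3 is informative only when $\rho$ is below a constant depending on $\eta$ and $\sigma$.

### 3.3. Complexity

Algorithm 1 solves at most $n+1$ semidefinite programs of size $(mp)^{O(\ell)}$, which is polynomial for fixed $\eta$. We treat these programs as solved exactly and do not track bit complexity. The algorithm does not need to know $w$, $d$, $\sigma$ or $\lambda_1$. The level $\ell(\eta)$ given by our proof is very large, so we make no claim about practical running time.

## 4. Conclusion

Every constraint with a bounded semidefinite description has a PCA-like relaxation that is certifiably accurate on $O(N^\eta w^4)$ Gaussian samples. That relaxation can be made robust to a small constant fraction of adaptive outliers. Up to the factor $N^\eta$, the quadratic gap of sparse PCA is thus the largest possible in this class, measured against $w^2$. It remains open whether the error in Theorem 1 can be reduced to $N^\eta w^2/\sqrt n$ when $w\ge1$, and whether Theorem 2(a) holds without independent blocks.

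## Appendix: Proofs

### A. Conventions and Tools

All dimensions and numbers of variables and constraints below are at most $N^a$. All polynomials have degree at most $a$. The constant $a$ may change between statements. We may assume that $N$ is large.

A *system* consists of polynomial inequalities in variables grouped into blocks, each block being constrained to its unit ball. Write $f\sqsubseteq f'$ if $\tilde{\mathbb E}f\le\tilde{\mathbb E}f'$ for all pseudo-expectations of a sufficiently large constant degree. For a polynomial $f$ and a polynomial matrix $M$, define
$$⟦f⟧=\sup_{\tilde{\mathbb E}}|\tilde{\mathbb E}f|,\qquad ⟦M⟧=⟦\phi^\top M\psi⟧ .$$
Here $\phi,\psi$ are new blocks with no other constraints. These seminorms do not increase with the degree, and $⟦M⟧=⟦M^\top⟧$.

The notation $X\lesssim Y$ means that $X\le CN^\varepsilon Y$ for every $\varepsilon>0$. The constant $C$ and the degree used on the left depend only on $a$, $\varepsilon$, and the degree used on the right. Objects that we construct may depend on $\varepsilon$, and have size $N^{O(1)}$ and degree $O(1)$ in the same sense.

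We use three rules, each of which raises the required degree by a bounded amount.

* **Reweighting.** If $0\sqsubseteq f$, then $h\mapsto\tilde{\mathbb E}[fh]$ is a non-negative multiple of a pseudo-expectation. When $f$ is a square times a product of constraints, this follows from the definition; the ball constraints force a positive functional of mass zero to vanish. The general case follows by applying $0\sqsubseteq f$ to these special reweightings. In particular, valid inequalities may be multiplied.
* **Substitution.** By reweighting, a polynomial vector $u$ with $\|u\|^2\sqsubseteq1$ may be substituted for $\phi$ or $\psi$.
* **Square roots.** If $0\sqsubseteq f\sqsubseteq1$, a pseudo-expectation extends to a new variable $t$ with $t^2=f$, by $\tilde{\mathbb E}[h_0+th_1]=\tilde{\mathbb E}h_0$.

**Lemma 1.** $⟦MM'⟧\lesssim⟦M⟧\,⟦M'⟧$.

*Proof.* Let $F=⟦M⟧$. Substituting basis vectors gives $\pm M_{ij}\sqsubseteq F$, and hence $M_{ij}^2\sqsubseteq F^2$. Therefore $\|M\psi\|^2\sqsubseteq N^{2a}F^2$. If $\|M\psi\|^2\sqsubseteq R^2$, substituting $\phi=M\psi/R$ gives $\|M\psi\|^2\sqsubseteq RF$. After a bounded number of repetitions, $\|M\psi\|^2\sqsubseteq N^\varepsilon F^2$. Apply this to $M^\top$ and $M'$, and use Cauchy–Schwarz on $\langle M^\top\phi,M'\psi\rangle$. ∎

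Let $H_j$ be the Hermite tensors, defined by $e^{\langle u,y\rangle-\|u\|^2/2}=\sum_j\langle u^{\otimes j},H_j(y)\rangle/j!$. Every polynomial can be written $q=\sum_j\langle T_j,H_j\rangle$ with $\|T_j\|_F\le\|q\|_{L^2}$, where $L^2$ refers to Gaussian measure. The generating function gives
$$\mathbb EH_j(u+g)=u^{\otimes j},\qquad H_j(g)=j^{j/2}\,\mathbb E[g_1\otimes\cdots\otimes g_j\mid g],\tag{3}$$
where in the second identity $g=(g_1+\dots+g_j)/\sqrt j$ with independent $g_i$. By hypercontractivity, all moments of a Gaussian polynomial of bounded degree are comparable.

A *flattening* of an array of matrices $Q=(Q_{i_1\dots i_j})$ is a block matrix in which some of the indices label the block rows and the rest label the block columns. Let $\operatorname{fl}(Q)$ be the largest spectral norm of a flattening.

An array $A=(A_i)_{i\le n}$ is called a *pencil*, and we write $A[u]=\sum_iu_iA_i$. Its two flattenings have norms
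$$\operatorname{row}(A)=\Big\|\sum_iA_iA_i^\top\Big\|^{1/2},\qquad\operatorname{col}(A)=\Big\|\sum_iA_i^\top A_i\Big\|^{1/2}.$$
Call $A$ *normalized* if $\operatorname{row}(A)\operatorname{col}(A)\le1$. Each $\|A_i\|$ is at most the smaller of the two norms, so the larger is at most $\sqrt n$ times the smaller. Hence
$$\operatorname{fl}(A)\le n^{1/4}\quad\text{for normalized }A.\tag{4}$$

The non-commutative Khintchine inequality (Lust-Piquard & Pisier, 1991) states that $\mathbb E\|A[g]\|^2\le C\log(2M)\operatorname{fl}(A)^2$ for matrices of size at most $M$. We apply it to each flattening, as in Haagerup & Pisier (1993). If $Q'$ is obtained by contracting one index of $Q$ with $g$, this gives
$$\mathbb E\operatorname{fl}(Q')^2\lesssim\operatorname{fl}(Q)^2.\tag{5}$$

### B. Polynomial Majorants

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. The next lemma writes a smoothed positive matrix function as the square of a function that is still smooth, plus a small remainder. This idea comes from Theorem 3.4 of arXiv:2612.35578, which works on the discrete cube. We prove the Gaussian version that we need.

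**Lemma 2.** *Let $\Lambda(y)\succeq0$ be a matrix function of order $r\le N^a$ with $\mathbb E(\operatorname{tr}\Lambda(g))^2\le4$. Let $N^{-a}\le\beta\le1$ and $s=\varepsilon\log N$. There is a polynomial matrix $S$ of degree $O_{a,\varepsilon}(1)$, a sum of terms $U^\top U$ with $U$ polynomial, such that*
$$\mathbb E\operatorname{tr}S\le4,\qquad\mathbb E\|P_{1+s}\Lambda-S\|_F\le9\beta .$$

*Proof.* Put $J=\lceil\log_2(2/\beta)\rceil$, $J'=\lceil2\log(4r/\beta^2)\rceil$ and $t=1/(JJ')$. For a matrix function $Q\succeq0$, let $\operatorname{Ent}(Q)=\mathbb E\operatorname{tr}Q\log Q$.

The scalar inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, applied in the two eigenbases, gives
$$\operatorname{tr}(X\log X-X\log Y-X+Y)\ge\|X^{1/2}-Y^{1/2}\|_F^2 .$$
Take $X=Q(e^{-t}g+\sqrt{1-e^{-2t}}g')$ and $Y=\mathbb E[X\mid g]=P_tQ(g)$. The best $L^2$ approximation of $X^{1/2}$ by a function of $g$ is $P_t(Q^{1/2})(g)$. Hence
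$$\operatorname{Ent}(Q)-\operatorname{Ent}(P_tQ)\ge\mathbb E\operatorname{tr}Q-\mathbb E\|P_t(Q^{1/2})\|_F^2.\tag{6}$$

Suppose $\tau=\mathbb E\operatorname{tr}Q>\beta$ and $\mathbb E(\operatorname{tr}Q)^2\le4$. By Jensen's inequality, all values $\operatorname{Ent}(P_{it}Q)$ lie in $[\tau\log(\tau/r),\ \tau\log(4/\tau)]$. This interval has length at most $\tau J'/2$. So for some $i<J'$, the entropy drops by at most $\tau/2$ between $P_{it}Q$ and $P_{(i+1)t}Q$. Put $R=(P_{it}Q)^{1/2}$ and write
$$P_{(i+1)t}Q=(P_tR)^2+Q'.$$
The remainder $Q'$ is a conditional variance, so $0\preceq Q'\preceq P_{(i+1)t}Q$. Thus $\mathbb E(\operatorname{tr}Q')^2\le4$, and (6) gives $\mathbb E\operatorname{tr}Q'\le\tau/2$.

Start with $Q=\Lambda$ and repeat on the remainder. At most $J$ rounds are needed, and they use total time at most one. We obtain
$$P_{1+s}\Lambda=\sum_iP_{s_i}\big[(P_tR_i)^2\big]+\Lambda',$$
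where $s_i\ge s$, $\sum_i\mathbb E\|R_i\|_F^2\le4$, $\Lambda'\succeq0$ and $\mathbb E\operatorname{tr}\Lambda'\le\beta$.

Let $F_i(y,z)=P_tR_i(e^{-s_i}y+\sqrt{1-e^{-2s_i}}z)$, so that the $i$th summand is $\mathbb E_zF_i^2$. Let $\bar F_i$ be the part of $F_i$ of Hermite degree at most $D$ in $y$.

A Hermite component of $R_i$ of degree $j$ has its squared norm multiplied by $e^{-2tj}$. That squared norm is then distributed over degrees in $y$ according to $\mathrm{Binomial}(j,e^{-2s_i})$. Components of different degrees $j$ remain orthogonal. Therefore
$$\frac{\mathbb E\|F_i-\bar F_i\|_F^2}{\mathbb E\|R_i\|_F^2}\le\sup_j e^{-2tj}\frac{(je^{-2s})^D}{D!}\le\Big(\frac{N^{-2\varepsilon}}{2t}\Big)^D .$$
Since $1/t=O(\log^2N)$, this is at most $\beta^2$ for a constant $D$.

Set $S=\sum_i\mathbb E_z\bar F_i^\top\bar F_i$. Its Gram matrix in the monomials of $y$ is positive semidefinite, so it has the required form, and $\mathbb E\operatorname{tr}S\le4$. By Cauchy–Schwarz, the error is at most $\beta+2\beta\sum_i\mathbb E\|R_i\|_F^2\le9\beta$. ∎

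For a polynomial vector $e$, define $\omega(e)^2=\mathbb E⟦\langle g,e\rangle⟧^2$.

**Lemma 3.** *There is a polynomial $q$ of bounded degree with $\|q\|_{L^2}\lesssim\omega(e)$ such that $\langle y,e\rangle\sqsubseteq q(y)$ for every polynomial vector $y$. The vector $y$ may involve the variables of any larger system.*

*Proof.* The case $\omega(e)=0$ is trivial, so scale to $\omega(e)=1$, measured at degree $\ell$.

Let $M$ be the block-diagonal polynomial matrix with a block $f\mathbf m\mathbf m^\top$ for each product $f$ of constraints. Here $\mathbf m$ lists the monomials of degree at most $(\ell-\deg f)/2$. The set $\mathcal S=\{\tilde{\mathbb E}M\}$ is a compact intersection of the positive semidefinite cone with an affine space.

Compress $M$ to the span of the ranges of the members of $\mathcal S$. Then conjugate it so that the member of largest determinant becomes $I$, and let $r$ be the resulting order. First-order optimality gives $\operatorname{tr}Z\le r$ for all $Z\in\mathcal S$. Hence each entry of $M$ has $⟦M_{ij}⟧\le r$, and
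$$\|M-I\|_F^2\sqsubseteq4r^4.\tag{7}$$
The vector $\tilde{\mathbb E}e$ is an affine function $e(Z)$ of $Z=\tilde{\mathbb E}M$.

Let $h(y)=\max_{Z\in\mathcal S}\langle y,e(Z)\rangle$. Since $I\in\mathcal S$, semidefinite duality gives $\Lambda(y)\succeq0$ with
$$h(y)-\langle y,e(Z)\rangle=\langle\Lambda(y),Z\rangle\qquad(Z\in\mathcal S).$$
Choosing the solution of least norm makes $\Lambda$ measurable. Taking $Z=I$ shows that $\mathbb E(\operatorname{tr}\Lambda)^2\le4$. Apply Lemma 2 with $\beta=r^{-2}$, and put $\theta=e^{-1-s}=e^{-1}N^{-\varepsilon}$.

Let $\pi$ be the orthogonal projection onto the span of $\mathcal S-I$. We have $\langle\Lambda(y),Z-I\rangle=-\langle y,e(Z)-e(I)\rangle$, so $\pi\Lambda(y)$ is linear in $y$, and $P_{1+s}$ multiplies it by $\theta$. Thus $\Gamma=\pi(S-P_{1+s}\Lambda)$ is a polynomial of bounded degree with $\mathbb E\|\Gamma\|_F\le9r^{-2}$, and
$$\theta\langle y,e(Z)-e(I)\rangle=\operatorname{tr}S(y)-\langle S(y),Z\rangle+\langle\Gamma(y),Z-I\rangle .$$

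This identity is affine in $Z$ and polynomial in $y$. It remains valid under a pseudo-expectation of high degree when $Z=M$ and $y$ is a polynomial vector. Indeed, each monomial in $y$ is a difference of squares, and reweighting by a square gives a multiple of a pseudo-expectation of degree $\ell$. Also $0\sqsubseteq\langle S(y),M\rangle$, because this is a sum of squares times products of constraints. By (7) and the AM–GM inequality, we may take
$$q(y)=\langle y,e(I)\rangle+\theta^{-1}\big(\operatorname{tr}S(y)+r^4\|\Gamma(y)\|_F^2+1\big).$$
Finally $\|e(I)\|\le1$, and comparison of moments gives $\|q\|_{L^2}\le C/\theta$. ∎

### C. Pencils

**Lemma 4.** *Let $e$ take values in $\mathbb R^n$. There is a family $\mathcal A$ of $(\log N)^{O(1)}$ normalized pencils such that, for every polynomial vector $u$,*
$$⟦\langle e,u\rangle⟧\lesssim\omega(e)\max_{A\in\mathcal A}⟦A[u]⟧ .$$
*The family depends neither on $u$ nor on the degree at which $⟦A[u]⟧$ is measured.*

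*Proof.* Apply Lemma 3 with $y=u+g$ and average over $g$. By (3),
$$\langle e,u\rangle\sqsubseteq\sum_{j\le O(1)}\langle T_j,u^{\otimes j}\rangle,\qquad\|T_j\|_F\lesssim\omega(e).\tag{8}$$

Let $T$ be a tensor of order $j\ge1$ with $\|T\|_F=1$. We factor it as a matrix product state (Vidal, 2003), splitting each bond dyadically.

For $0\le i\le j$, trace out the last $j-i$ tensor factors of $TT^\top$ and add $n^{-i}I$. Call the result $\Omega_i$. Its eigenvalues lie in $[n^{-i},2]$, and tracing out its last factor gives $\Omega_{i-1}$. For $\mu$ a power of two, let $\Pi_{i,\mu}$ be its spectral projection for $(\mu/2,\mu]$. There are $O(\log N)$ nonzero projections for each $i$. Also $\Pi_{0,2}=1$ and $\Pi_{j,2}T=T$.

Let $a[u]$ be the map $x\mapsto x\otimes u$, and consider the pencil
$$A[u]=\Pi_{i,\mu}\,a[u]\,\Pi_{i-1,\mu'}.$$
It has $\operatorname{row}(A)\le1$. Since $\Pi_{i,\mu}\preceq(2/\mu)\Omega_i$, taking the partial trace gives $\operatorname{col}(A)^2\le2\mu'/\mu$.

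Insert $I=\sum_\mu\Pi_{i,\mu}$ between the factors of $T^\top a[u]\cdots a[u]$. This writes $\langle T,u^{\otimes j}\rangle$ as a sum of $O(\log N)^j$ products of $j$ such pencils. In each product the ratios $\mu'/\mu$ telescope to one. After rescaling the factors, each product is therefore $2^{j/4}$ times a product of normalized pencils.

Let $\mathcal A$ collect these pencils for all the tensors in (8). If $⟦A[u]⟧\le1$ for all $A\in\mathcal A$, then Lemma 1 and (8), applied to $\pm u$, give $⟦\langle e,u\rangle⟧\lesssim\omega(e)$. The claim follows by homogeneity. ∎

For the rest of this section, $v$ is any polynomial vector with
$$\|v\|^2\sqsubseteq1,\qquad\omega(v)\le w.\tag{9}$$
The matrices $G,G_1,G_2$ have $n$ rows, and $G_1,G_2$ are independent.

**Lemma 5.** *For every pencil $A$, $\ \mathbb E⟦A[Gv]⟧^2\lesssim\operatorname{fl}(A)^2w^2$.*

*Proof.* Assume $\operatorname{fl}(A)=1$ and put $c_i=\phi^\top A_i\psi$. Then $\|c\|^2\sqsubseteq1$ and $\phi^\top A[Gv]\psi=\langle G^\top c,v\rangle$. Adjoin $t$ with $t^2=1-\|c\|^2$.

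Let $q=\sum_j\langle T_j,H_j\rangle$ be the majorant of $v$ from Lemma 3. Apply it at $y=G^\top c+tg$ and average over $g$. The generating function of the Hermite tensors gives
$$\langle G^\top c,v\rangle\sqsubseteq\sum_j\langle c^{\otimes j}\otimes T_j,H_j(G)\rangle=\sum_j(\phi^{\otimes j})^\top Z_j\,\psi^{\otimes j}\sqsubseteq\sum_j\|Z_j\| .$$
Here $Z_j$ is the contraction of $H_j(G)$ with the array
$$(T_j)_{k_1\dots k_j}\,A_{i_1}\otimes\cdots\otimes A_{i_j},$$
indexed by the pairs $(i_1,k_1),\dots,(i_j,k_j)$.

Each flattening of this array is a Kronecker product of a flattening of $T_j$ with flattenings of $A$. Its norm is thus at most $\|T_j\|_F$. Decoupling by (3) and applying (5) $j$ times gives $\mathbb E\|Z_j\|^2\lesssim\|T_j\|_F^2\lesssim w^2$. ∎

For a normalized pencil, Lemma 5 and (4) give the bound $wn^{1/4}$. The next proposition replaces this product by a sum.

**Proposition 1.** *Let $\kappa=w+n^{1/4}$.*

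*(i) Every normalized pencil $A$ satisfies $\mathbb E⟦A[Gv]⟧^2\lesssim\kappa^2$.*

*(ii) Every array $Q=(Q_{ij})_{i,j\le n}$ satisfies $\mathbb E⟦Q[G_1v,G_2v]⟧\lesssim\operatorname{fl}(Q)\,w\kappa$, where $Q[x,y]=\sum_{i,j}x_iy_jQ_{ij}$.*

*Proof.* Let $(\mathrm i)_\alpha$ and $(\mathrm{ii})_\alpha$ be the two statements with $\kappa$ replaced by $N^\alpha\kappa$. Both are understood for every constant $a$. We have just seen that $(\mathrm i)_{1/4}$ holds. We show that
$$(\mathrm i)_\alpha\ \Longrightarrow\ (\mathrm{ii})_\alpha\ \Longrightarrow\ (\mathrm i)_{\alpha/2}.$$
A bounded number of repetitions then makes $\alpha$ smaller than any given $\varepsilon$.

*Step 1: $(\mathrm i)_\alpha$ implies $(\mathrm{ii})_\alpha$.* Condition on $G_2$, and define a polynomial vector in $\mathbb R^n$ by
$$e_i=\sum_j(G_2v)_j\,\phi^\top Q_{ij}\psi .$$
Then $⟦\langle g,e\rangle⟧=⟦A^g[G_2v]⟧$, where $A^g_j=\sum_ig_iQ_{ij}$. Lemma 5, applied for fixed $g$, and then (5) give
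$$\mathbb E_{G_2}\,\omega(e)^2\lesssim w^2\operatorname{fl}(Q)^2.$$
The pencils that Lemma 4 assigns to $e$ depend only on $G_2$, and there are polylogarithmically many. Hence $(\mathrm i)_\alpha$ gives
$$\mathbb E_{G_1}⟦Q[G_1v,G_2v]⟧=\mathbb E_{G_1}⟦\langle e,G_1v\rangle⟧\lesssim\omega(e)N^\alpha\kappa .$$
Averaging over $G_2$ proves $(\mathrm{ii})_\alpha$.

*Step 2: $(\mathrm{ii})_\alpha$ implies $(\mathrm i)_{\alpha/2}$.* Let $A$ be normalized. After transposing if necessary, $\operatorname{row}(A)\le1$. Let $k$ be the number of columns of the $A_i$, and put $Q_{ij}=A_i^\top A_j$.

Cauchy–Schwarz gives $⟦A[Gv]⟧^2\le⟦\,\|A[Gv]\psi\|^2⟧$. By (3),
$$\|A[Gv]\psi\|^2=\|v\|^2\sum_i\|A_i\psi\|^2+2\,\mathbb E\big[\psi^\top Q[G_1v,G_2v]\psi\mid G\big].$$
Using (4), we get
$$\mathbb E⟦A[Gv]⟧^2\le\sqrt n+2\,\mathbb E⟦Q[G_1v,G_2v]⟧.\tag{10}$$

Three of the four flattenings of $Q$ have norm at most one. The two that put $i$ and $j$ on the same side have norm at most $\operatorname{row}(A)\operatorname{col}(A)$. The one with $Q_{ij}$ in block $(i,j)$ has norm $\operatorname{row}(A)^2$.

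The fourth is the symmetric matrix $P$ with $Q_{ij}$ in block $(j,i)$, and it may be large. Cauchy–Schwarz gives $\|P\|\le\operatorname{col}(A)^2\le\sqrt n$. The diagonal blocks of its square satisfy
$$\sum_j(P^2)_{jj}=\sum_{i,j}A_i^\top A_jA_j^\top A_i\preceq I_k.\tag{11}$$
We now remove the large eigenvalues of $P$ and show that they form normalized pencils with far fewer columns.

Fix a power of two $\mu_0\in[N^\varepsilon,2N^\varepsilon]$. For each power of two $\mu\ge2\mu_0$ and each sign $s$, let $\Pi$ be the spectral projection of $sP$ for $(\mu/2,\mu]$. There are $O(\log N)$ nonzero such projections. Write
$$sP\Pi=D^\top D,\qquad D=[D_1\ \cdots\ D_n],$$
where $D$ has $\operatorname{rank}\Pi$ rows, and regard $D$ as a pencil. Since $sP\Pi\preceq(2/\mu)P^2$, inequality (11) gives
$$\operatorname{row}(D)^2\le\mu,\qquad\operatorname{col}(D)^2\le2/\mu,\qquad\operatorname{rank}\Pi\le4k/\mu^2\le kN^{-2\varepsilon}.\tag{12}$$

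This piece of $P$ contributes $sD_j^\top D_i$ to $Q_{ij}$. The contribution has its two same-side flattenings bounded by $\operatorname{row}(D)\operatorname{col}(D)\le\sqrt2$. Its flattening with blocks indexed by $(i,j)$ is bounded by $\operatorname{col}(D)^2\le1$.

Subtract all these contributions from $Q$, and call the result $Q^\circ$. Its first three flattenings have norm $O(\log N)$, and its fourth has norm at most $\mu_0$. Thus $\operatorname{fl}(Q^\circ)\le CN^\varepsilon$, and
$$Q[x,y]=Q^\circ[x,y]+\sum_{\mu,s}s\,D[y]^\top D[x].\tag{13}$$
By (12), the pencil $(2^{-1/4}D_i^\top)_i$ is normalized, has row norm at most one, and has at most $kN^{-2\varepsilon}$ columns.

Let $f(k)$ be the supremum of $\mathbb E⟦A[Gv]⟧^2$ over normalized pencils of size at most $N^a$ with row norm at most one and at most $k$ columns. Insert (13) into (10). Apply $(\mathrm{ii})_\alpha$ to $Q^\circ$, and apply Lemma 1 and Cauchy–Schwarz to the other terms. For every $\varepsilon'>0$ we obtain
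$$f(k)\le\sqrt n+CN^{\alpha+2\varepsilon}w\kappa+CN^{\varepsilon'}f(kN^{-2\varepsilon}),$$
where the degree on the left is a bounded function of the degree on the right.

We have $f(k)=0$ for $k<1$, so the recursion ends after at most $a/(2\varepsilon)+1$ levels. Choose $\varepsilon'$ to be $\varepsilon$ divided by this number. Since $\sqrt n\le\kappa^2$ and $w\kappa\le\kappa^2$, we get $f(N^a)\le CN^{\alpha+3\varepsilon}\kappa^2$ at a constant degree. As $\varepsilon$ is arbitrary, this is $(\mathrm i)_{\alpha/2}$. ∎

### D. Proofs of the Theorems

**Proof of Theorem 1.** Under (1), the matrix $\tilde{\mathbb E}[\Xi\Xi^\top]$ is feasible in the definition of $K$. Hence $\tilde{\mathbb E}v\in K$, and (9) holds. Apply Proposition 1(ii) to the scalar array $Q_{ij}=\mathbf 1\{i=j\}$, which has $\operatorname{fl}(Q)=\sqrt n$. Together with (3), this gives
$$\mathbb E⟦\,\|Gv\|^2-n\|v\|^2⟧\le2\,\mathbb E⟦\langle G_1v,G_2v\rangle⟧\lesssim\sqrt n\,w\,(w+n^{1/4}).\tag{14}$$
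Divide by $n$. ∎

**Proof of Theorem 2.** Scale so that $\lambda_1=\|B\|^2=1$. The polynomial vector $B^\top v$ also satisfies (9). For the width, use Jensen's inequality and the fact that a standard Gaussian is $Bg$ plus an independent centered Gaussian. So (14) holds for $B^\top v$, with any number of rows up to $n$. Let $\mathcal U=B^\top\mathcal X_\ell B$. Its members are positive semidefinite with trace at most one.

We use Talagrand's comparison inequality (Vershynin, 2018, Section 8.6). Diakonikolas et al. (2025) used it in a similar way to transfer Gaussian certificates. It states that for a centered $\sigma$-sub-Gaussian vector $x$ and an $R$-Lipschitz seminorm $\nu$,
$$\mathbb P\big(\nu(x)>C\sigma(\mathbb E\nu(g)+tR)\big)\le2e^{-t^2}.\tag{15}$$
One may take $R\le2\mathbb E\nu(g)$. So also $\|\nu(x)\|_{L^j}\le C\sigma\sqrt j\,\mathbb E\nu(g)$ for $j\ge1$.

*Part (b).* Fix $S$ with $|S|=s$. The function
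$$\nu=\sup_{U\in\mathcal U}\Big(\sum_{i\in S}x_i^\top Ux_i\Big)^{1/2}$$
is a $1$-Lipschitz seminorm of $(x_i)_{i\in S}$. Apply (14) with $s$ rows and loss $N^{\eta/4}$. By Young's inequality, the Gaussian second moment of $\nu$ is at most $C(s+N^\eta w^4)$. Apply (15) with $t^2=s\log(en/s)+C\log N$, and take a union bound over $S$.

*Part (a).* Split $\Gamma=\sum_i(x_ix_i^\top-I)$ into its block-diagonal part $\Gamma_0$ and the remainder $\Gamma_1$. Apply the standard sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.6.1) to each block. With probability at least $1-N^{-12}$,
$$\sup_{U\in\mathcal U}|\langle\Gamma_0,U\rangle|\le\|\Gamma_0\|\le C\big(\sqrt{n(d+\log N)}+d+\log N\big).$$

Let $J$ be a uniformly random set of blocks. Then $\Gamma_1=4\mathbb E_J\sum_ix_{i,J}x_{i,J^c}^\top$. For fixed $J$, this sum has the law of a conditional expectation of $\sum_ix_ix_i'^\top$, where the $x_i'$ are independent copies. Now apply Jensen's inequality, followed by the moment form of (15) for $(x_i)$ and then for $(x_i')$. This gives
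$$\Big\|\sup_{U\in\mathcal U}|\langle\Gamma_1,U\rangle|\Big\|_{L^j}\le C\sigma^2j\ \mathbb E⟦\langle G_1B^\top v,G_2B^\top v\rangle⟧ .$$
Take $j=\lceil12\log N\rceil$, and use (14) with loss $N^{\eta/2}$ and Markov's inequality. After division by $n$, all terms are at most $C(\Delta+\sqrt{d/n})$, because $w\ge1$, $\Delta\le1$ and $d\le n$. ∎

**Proof of Theorem 3.** Put $\gamma=k\delta\lambda_1/5$, and note that $N^\eta w^4/n\le\Delta$. Choose the constant in $\delta$ large enough. Then Theorem 2 gives, with high probability, for all $X\in\mathcal C$ and all $S'$ with $|S'|\le2b$,
$$\Big|\frac1n\sum_iz_i^\top Xz_i-\langle\Sigma,X\rangle\Big|\le\gamma,\qquad\frac1n\sum_{i\in S'}z_i^\top Xz_i\le\gamma.\tag{16}$$
Fix a set $\mathcal G$ of $n-b$ uncorrupted indices, and let $\mathrm{OPT}=\max_{X\in\mathcal C}\langle\Sigma,X\rangle$. Comparing the $n-b$ smallest scores with the scores in $\mathcal G$ shows that $V(X)\le\langle\Sigma,X\rangle+\gamma$.

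Consider the invariant that $\mathcal G$ has lost no more weight than its complement. It holds initially. While it holds, the weights on $\mathcal G$ omit total weight at most $2b$ from the authentic sample. By (16), $\langle\hat\Sigma,X\rangle\ge\langle\Sigma,X\rangle-2\gamma$ for all $X\in\mathcal C$. Hence
$$\mathrm{OPT}-2\gamma\le\langle\hat\Sigma,\hat X\rangle\le V(\hat X)+\frac1n\sum_{i\in S}\alpha_i\tau_i .$$

If the last term is at most $2\gamma$, then $V(\hat X)\ge\mathrm{OPT}-4\gamma$. Otherwise, (16) shows that $\mathcal G$ contributes less than half of that term. Each $i\in S$ loses weight $\alpha_i\tau_i/\tau_*$, so the update preserves the invariant. It also sets a positive weight to zero.

The second case can occur at most $n$ times, so some iterate falls in the first case. Therefore
$$\langle\Sigma,X^*\rangle\ge V(X^*)-\gamma\ge\mathrm{OPT}-5\gamma .$$
Finally, $\sum_jv_jv_j^\top\in\mathcal C$ for orthonormal $v_1,\dots,v_k\in K$. ∎

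**Proof of Corollary 1.** The curvature lemma of Vu et al. (2013) states that, for $X\in\mathcal F(k)$,
$$(\lambda_k-\lambda_{k+1})\|X-\Pi\|_F^2\le2\langle\Sigma,\Pi-X\rangle .$$
Since $\hat\Pi$ is a rank-$k$ projection nearest to $X^*$, we have $\|\hat\Pi-\Pi\|_F\le2\|X^*-\Pi\|_F$. Now apply Theorem 3. ∎
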